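# Efficiently Decodable Compressed Sensing by Reed–Solomon Codes and a Single Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main result of Ngo, Porat and Rudra (STACS 2012, Theorem 3.4). It says that the Kautz–Singleton matrix, with suitable parameters, supports "for all" $\ell_1/\ell_1$ recovery of real signals from noisy measurements, in time polynomial in the number of measurements. Our decoder cuts the whole measurement vector at one threshold. Filtering and estimation then follow from the same property of the median.

- (*Same matrix*) For $0<\epsilon\le1$, this strongly explicit matrix gives $d$-sparse $(1+\epsilon)$-approximations from $O(d^2(\log_d N)^2/\epsilon^2)$ measurements, in time $\mathrm{poly}(d\log N/\epsilon)$.
- (*Smaller noise term*) The noise coefficient improves by a factor of order $d$, and is optimal for this matrix up to a constant.

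Their Theorem 3.5 also states a running time quadratic in $d/\epsilon$, although their analysis gives a quartic one. We match the quartic bound using a published interpolation routine. We do not prove the quadratic bound.

**Keywords and phrases** Compressed Sensing, Sub-Linear Time Decoding, Reed–Solomon Codes, Median Estimator

## 1 Introduction

In $\ell_1/\ell_1$ compressed sensing, a signal $x\in\mathbb R^N$ is observed through $y=Mx+\nu$, where $M$ is a fixed $t\times N$ matrix and $\nu$ is noise. Let $\sigma$ be the $\ell_1$ distance from $x$ to the nearest $d$-sparse vector. For every $x$ and $\nu$, the decoder must list the non-zero entries of a $d$-sparse $\hat x$ with
$$\|x-\hat x\|_1\le(1+\epsilon)\,\sigma+C'\|\nu\|_1 .$$
We want few rows and $\mathrm{poly}(t)$ decoding time. We also want $M$ to be *strongly explicit*, with each entry computable in polylogarithmic time.

Ngo, Porat and Rudra [12] met these requirements with the Reed–Solomon matrix of Kautz and Singleton [9]. The other approaches we know give up part of their result. Nelson, Nguyen and Woodruff [11] analyze the same matrix very simply, but their decoder visits all $N$ coordinates. Bit tests give a simple and fast decoder, as in Bailey, Iwen and Spencer [2], but multiply the number of rows by $\log N$. The $\ell_1/\ell_1$ schemes of [6, 10] need fewer rows, but use random matrices. The strongly explicit scheme of Li and Nakos [10] and the "for all" heavy hitter schemes of Cheraghchi and Nakos [5] require non-negative signals.

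**Our Results.** Let the Reed–Solomon code have length $n$ and dimension $k$. Whenever $n\ge16dk$, we decode in time $\mathrm{poly}(t)$ with
$$\|x-\hat x\|_1\le\Big(1+\frac{34dk}{n}\Big)\sigma+\frac{10}{n}\|\nu\|_1$$
(Theorem 3.3). This implies the main result [12, Theorem 3.4] in its whole range. That theorem assumes $n>8cdk$ with $c=18/\epsilon>2$, and has the coefficients $1+\epsilon$ and $28d/n$.

Corollary 3.4 gives the measurement count and error guarantee of [12, Theorem 3.5]. Two features of that statement need comment.

- Its noise coefficient is $0.4\epsilon/\log N$, but at the stated number of measurements $28d/n$ has order $\epsilon/\log_d N$. Our coefficient $10/n$ does give the stated bound.
- Its running time is $(d/\epsilon)^2\,\mathrm{poly}(\log N)$. The list recovery routine it invokes is charged $n^2\ell^2$ operations up to logarithms, where $\ell=18d/\epsilon$ and $n>\ell$. The argument therefore gives the exponent 4. We also reach 4, and do not prove the exponent 2.

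The separate constructions of [12] for non-negative signals are not considered here.

**Our Techniques.** As in [12], we first filter the coordinates and then estimate the survivors by medians. The filter of [12] keeps a separate list of large measurements for each code position. Most of the proof there shows that a heavy coordinate enters half of these lists. This takes three applications of Markov's inequality, an intersection of two sets of good positions, and a pigeonhole argument inside each list.

We instead keep all measurements whose magnitude exceeds one global threshold $\theta$. If a coordinate's median exceeds $\theta$ in magnitude, then so do half of its measurements. Hence the filter keeps every large median, whatever the signal and the noise may be. We never need to know how the noise is spread over the positions, or which coordinates are heavy. Two counts remain: one bounds $\theta$, and the other bounds the total error of the medians.

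The other ingredients are known. Median estimates are standard in sketching [4], and charging their errors to unshared measurements comes from expander-based recovery [3, 7]. We list the survivors by the interpolation method of Sudan [15], which builds on [1], and the root search of Roth and Ruckenstein [13]. We prove the forms we need, so Theorem 3.3 uses no external theorem.

## 2 Facts on Reed–Solomon Codes

Fix a finite field $\mathbb F_q$, a set $P\subseteq\mathbb F_q$ of size $n$, and an integer $1\le k\le n$. We call the elements of $P\times\mathbb F_q$ *cells*. The *graph* of a polynomial $f\in\mathbb F_q[X]$ is $\Gamma_f=\{(p,f(p)):p\in P\}$. Distinct polynomials $f,g$ of degree less than $k$ satisfy
$$|\Gamma_f|=n,\qquad|\Gamma_f\cap\Gamma_g|<k. \tag{1}$$

Running times count field operations and comparisons of real numbers or their magnitudes. The following classical fact is proved in Appendix A.

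▶ **Lemma 2.1** ([13, 15]). *Given a set $E$ of fewer than $n^2/(8k)$ cells, one can list at most $n/(2k)$ polynomials of degree less than $k$, including every such $f$ with $|\Gamma_f\cap E|\ge n/2$. The algorithm is deterministic. It solves one linear system in $O(n^2/k)$ unknowns and uses $O(qn^3/k^2)$ further operations.*

## 3 Compressed sensing based on a single threshold

For a vector $v$, let $v_S$ be $v$ with its entries outside $S$ set to zero. Let $D$ be a set of $d$ coordinates of $x$ of largest magnitude, so that $\sigma=\|x-x_D\|_1$.

### 3.1 The decoder and its analysis

Let $d\le N\le q^k$. Identify each coordinate $j\in\{0,\dots,N-1\}$ with the polynomial whose $k$ coefficients are the base-$q$ digits of $j$. The Kautz–Singleton matrix $M$ has one row for each of the $t=nq$ cells, and its column $f$ is the indicator vector of $\Gamma_f$. Assume throughout that $n\ge16dk$.

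For each coordinate $f$, let $m_f$ be the median (the $\lceil n/2\rceil$-th smallest) of the values $y_u$, $u\in\Gamma_f$. At least half of these values are $\ge m_f$, and at least half are $\le m_f$. Hence, for every real $a$,
$$\text{at least } n/2 \text{ cells } u\in\Gamma_f \text{ satisfy } |y_u-a|\ge|m_f-a|. \tag{2}$$
Filtering will use (2) with $a=0$, and estimation will use it with $a=x_f$.

---

**Algorithm 1** Threshold decoding of $y=Mx+\nu$

1. Let $\theta$ be the $\lceil n^2/(8k)\rceil$-th largest of the $nq$ numbers $|y_u|$, and let $E=\{u:|y_u|>\theta\}$.
2. Apply Lemma 2.1 to $E$. Let $H$ be the set of listed polynomials that index columns of $M$.
3. Compute $m_f$ for $f\in H$. Let $T$ consist of the $\min(d,|H|)$ members of $H$ with largest $|m_f|$, and return $\hat x=m_T$.

---

Step 2 is valid because $|E|\le\lceil n^2/(8k)\rceil-1<n^2/(8k)$.

▶ **Lemma 3.1.** *Every coordinate $f\notin H$ has $|m_f|\le\theta$. Moreover,*
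$$d\theta\le\frac{16dk}{n}\,\sigma+\frac1n\|\nu\|_1 .$$

**Proof.** If $|m_f|>\theta$, then (2) with $a=0$ gives $|\Gamma_f\cap E|\ge n/2$, so $f\in H$.

At least $n^2/(8k)$ cells have $|y_u|\ge\theta$. The graphs of the members of $D$ cover at most $dn\le n^2/(16k)$ of them. On the rest, $y$ agrees with $M(x-x_D)+\nu$. Therefore
$$\frac{n^2}{16k}\,\theta\le\|M(x-x_D)+\nu\|_1\le n\sigma+\|\nu\|_1 .$$
Multiply by $16dk/n^2$, and use $16dk\le n$ in the noise term. ◀

▶ **Lemma 3.2.** *If $S\supseteq D$ is a set of at most $2d$ coordinates, then*
$$\|(x-m)_S\|_1\le\frac{6dk}{n}\,\sigma+\frac3n\|\nu\|_1 .$$

**Proof.** Put $e=y-Mx_S=M(x-x_S)+\nu$ and $U=\bigcup_{f\in S}\Gamma_f$. For $f\in S$, call a cell of $\Gamma_f$ *private* if it lies on the graph of no other member of $S$. At such a cell, $e_u=y_u-x_f$.

By (1), all but at most $2dk$ cells of $\Gamma_f$ are private. So (2) with $a=x_f$ gives at least $n/2-2dk\ge n/3$ private cells with $|e_u|\ge|m_f-x_f|$. Private cells of different members of $S$ are distinct, and summing over $f\in S$ yields
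$$\frac n3\,\|(x-m)_S\|_1\le\|e_U\|_1\le\sum_{g\notin S}|x_g|\,|\Gamma_g\cap U|+\|\nu\|_1\le2dk\,\sigma+\|\nu\|_1 .$$
The last step uses (1) and $S\supseteq D$. ◀

The two lemmas combine to give the main theorem.

▶ **Theorem 3.3.** *Let $d,k\ge1$, $q\ge n\ge16dk$ and $d\le N\le q^k$. For all $x\in\mathbb R^N$ and $\nu\in\mathbb R^t$, Algorithm 1 runs in deterministic time $\mathrm{poly}(t)$ and returns a $d$-sparse $\hat x$ with*
$$\|x-\hat x\|_1\le\Big(1+\frac{34dk}{n}\Big)\|x-x_D\|_1+\frac{10}{n}\|\nu\|_1 .$$

**Proof.** The running time follows from Lemma 2.1 and Gaussian elimination.

The choice of $T$ gives $\|m_{D\cap H}\|_1\le\|m_T\|_1$, and Lemma 3.1 gives $\|m_{D\setminus H}\|_1\le d\theta$. With $\eta=\|(x-m)_{D\cup T}\|_1$, it follows that
$$\|x_D\|_1\le\|m_D\|_1+\eta\le\|m_T\|_1+d\theta+\eta\le\|x_T\|_1+d\theta+2\eta .$$
Since $\sigma=\|x\|_1-\|x_D\|_1$, we obtain
$$\|x-\hat x\|_1=\|x\|_1-\|x_T\|_1+\|(x-m)_T\|_1\le\sigma+d\theta+3\eta .$$
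Now bound $d\theta$ by Lemma 3.1, and $\eta$ by Lemma 3.2 with $S=D\cup T$. ◀

No decoder for $M$ has a noise coefficient below $1/n$. It must output $0$ on $y=0$, and this input also arises when $x$ is a standard basis vector and $\nu=-Mx$. In that case the error is $1$, while $\sigma=0$ and $\|\nu\|_1=n$.

### 3.2 Choice of parameters

When $d=1$, read $\log_d$ as $\log_2$.

▶ **Corollary 3.4.** *Let $1\le d<N$ and $0<\epsilon\le1$. There is a Kautz–Singleton matrix with $t=O(d^2(\log_dN)^2/\epsilon^2)$ rows, each entry of which is computable in time $\mathrm{polylog}(N/\epsilon)$. Given $Mx+\nu$, Algorithm 1 finds in time $\mathrm{poly}(d\log N/\epsilon)$ a $d$-sparse $\hat x$ with*
$$\|x-\hat x\|_1\le(1+\epsilon)\|x-x_D\|_1+\frac{0.3\,\epsilon}{\log_2N}\|\nu\|_1 .$$

**Proof.** Take $k=\lceil\log_dN\rceil$, and let $n=q$ be the least power of two that is at least $34dk/\epsilon$. Then $q^k\ge N$ and $t=q^2<(68dk/\epsilon)^2$. Since $dk\ge\log_2N$, we have $10/n\le0.3\epsilon/\log_2N$. Theorem 3.3 gives the error and time bounds.

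The entry in row $(p,a)$ and column $f$ is found by testing whether $f(p)=a$. A representation of $\mathbb F_q$ is available because an irreducible binary polynomial of degree $b$ can be found deterministically in time $\mathrm{poly}(b)$ [14]. ◀

For $\epsilon\ge1/N$, the time per entry is $\mathrm{polylog}\,N$. For smaller $\epsilon$, the identity matrix already meets the bound on $t$.

▶ **Remark 3.5** (The exponent 4). Gaussian elimination can be replaced by the algorithm of Jeannerod, Neiger, Schost and Villard [8, Theorem 1.5 and Section 2.4]. Given $E\subseteq\mathbb F_q^2$ and integers $r,k\ge1$, it finds a non-zero $Q(X,Y)$ of $Y$-degree less than $r$ that vanishes on $E$ and minimizes the largest value of $i+kj$ over its monomials $X^iY^j$. It is deterministic and uses $\tilde O(r^{\omega-1}(|E|+kr^2))$ field operations, where $\omega\le3$ is an exponent for matrix multiplication.

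With $r=\lceil n/(2k)\rceil=O(d/\epsilon)$, this solves the linear system of Appendix A. The rest of Algorithm 1 costs $\tilde O(qn^3/k^2)$. The decoder of Corollary 3.4 then runs in time $(d/\epsilon)^4\,\mathrm{polylog}(N/\epsilon)$.

## A Proof of Lemma 2.1

**Proof.** *Interpolation* [15]. There are at least $n^2/(8k)$ monomials $X^iY^j$ with $i+kj<n/2$. Indeed, their squares $[i,i+1)\times[j,j+1)$ cover the triangle $\{\alpha,\beta\ge0:\alpha+k\beta<n/2\}$, which has that area. The monomials outnumber the cells of $E$, so a homogeneous linear system gives a non-zero combination $Q(X,Y)$ of them that vanishes on $E$.

Suppose $\deg f<k$ and $|\Gamma_f\cap E|\ge n/2$. Then $Q(X,f(X))$ has degree less than $n/2$ and at least $n/2$ roots, so it is the zero polynomial.

*Root search* [13]. For $R(X,Y)\ne0$, let $R^*$ be $R$ divided by the largest power of $X$ that divides it, so that $R^*(0,Y)\neq0$. Grow a tree to depth $k$, starting from a node labelled $Q^*$. A node labelled $R$ has one child for each root $a\in\mathbb F_q$ of $R(0,Y)$. That child is labelled
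$$R_a=R(X,a+XY)^* .$$
For each path $a_0,\dots,a_{k-1}$, list the polynomial $\sum_i a_iX^i$. If $R(X,f)=0$ and $f=a+Xg$, then $R(0,a)=0$ and $R_a(X,g)=0$. By induction, every $f$ of degree less than $k$ with $Q(X,f)=0$ is listed.

To bound the width of the tree, let $a$ be a root of $R(0,Y)$ of multiplicity $\mu$. Then $R(X,a+Y)$ contains the monomial $Y^\mu$, so $R(X,a+XY)$ contains $X^\mu Y^\mu$. Thus at most $\mu$ factors of $X$ are removed in forming $R_a$. In each monomial of $R(X,a+XY)$, the exponent of $Y$ is at most that of $X$. Hence $\deg R_a(0,Y)\le\mu$.

The sum of $\deg R(0,Y)$ over a level therefore never increases with depth. It starts at most at $L=\deg_YQ<n/(2k)$, and it bounds the number of nodes on the next level. So each of the levels $1,\dots,k$ has at most $L$ nodes.

All labels have $Y$-degree at most $L$ and $X$-degree less than $n/2+kL<n$. Computing a label takes $O(nL^2)$ operations, and trying every $a\in\mathbb F_q$ takes $O(qL)$. The whole search costs $O(kqL^3)=O(qn^3/k^2)$ operations. ◀
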